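# Saturation of the inertial parallel CQ subgradient extragradient method on noisy linear systems, with application to signal-image recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial parallel CQ subgradient extragradient method is used to recover signals and images from several noisy observations. Its convergence theory, however, needs a common solution, which noise may destroy. We ask what accuracy the method can reach at noise level $\delta$. For unconstrained linear systems in Hilbert spaces, a discrepancy rule turns it into a regularization method. If the normal operators commute and have comparable small spectral values at every scale, its worst-case error under a source condition of order $\nu$ has exact order $\delta^{\min\{2\nu/(2\nu+1),\,1/2\}}$. This holds for all inertial parameters in $[0,1]$ and any number of stored half-spaces. Under the same spectral assumption and a safeguard on the inertia, the order $\delta^{1/2}$ is exact for every nontrivial solution with $\nu\ge1$, and no stopping rule gives a worst-case error $o(\delta^{2/3})$. We also give three blurs on $\mathbb Z^2$ such that any two saturate at $\delta^{1/2}$, while all three give error $O(\delta)$.

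*Keywords:* CQ algorithm; Subgradient extragradient method; Parallel algorithm; Discrepancy principle; Saturation.

*MSC:* 65J20; 65K15; 47A52.

## 1. Introduction and Preliminaries

Let $H,Y_1,\dots,Y_N$ be real Hilbert spaces and let $B_i:H\to Y_i$ be linear operators with $\|B_i\|\le L$, where $L\ge1$. Put $M_i=B_i^*B_i$ and $M=\sum_iM_i$. We suppose that the system $B_ix=b_i$, $i=1,\dots,N$, is solvable, and we look for its minimum-norm solution $x^\dagger$. The available data $b_i^\delta$ satisfy
$$\|b_i^\delta-b_i\|\le\delta,\qquad i=1,\dots,N.\tag{1}$$
Each observation gives a monotone Lipschitz operator $A_ix=B_i^*(B_ix-b_i^\delta)$. The common variational inequality problem for these operators on the whole space is to find a common zero of $A_1,\dots,A_N$.

The CQ, or hybrid, projection technique goes back to Haugazeau [9]; see also [2, 12]. It obtains strong convergence by projecting the starting point onto an intersection of two half-spaces. The shrinking projection method [14] keeps all earlier half-spaces instead. Censor et al. [3] combined the CQ step with the subgradient extragradient method, and Anh and Chung [1] handled finite families by selecting the farthest of several points computed in parallel. Hieu [10, Corollary 3.2] applied this selection to ill-posed systems and proved strong convergence for exact data. Pang [13] obtained rates for Haugazeau's method, also for exact data, under linear regularity.

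In 2021, Kitisak et al. [11] added inertia and an Armijo linesearch. For the operators above, their method reads
$$\begin{cases}
s_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n^i=s_n-\lambda_n^iA_is_n,\qquad z_n^i=s_n-\lambda_n^iA_iy_n^i,\\
z_n=\text{the point } z_n^i \text{ farthest from } s_n,\\
x_{n+1}=P_{C_n\cap Q_n}x_1,
\end{cases}\tag{2}$$
with the half-spaces $C_n,Q_n$ recalled in Algorithm 2.1. They ran it on noisy signals and blurred images and reported better results with more filters. Their theorem assumes a common solution and does not estimate the distance to the true signal. We therefore ask: *how accurately can (2) recover $x^\dagger$ from data satisfying (1), and when do more filters improve the order of accuracy?*

Accuracy is usually measured on the source sets
$$X_{\nu,R}=\{M^\nu w:\|w\|\le R\},\qquad \nu,R>0.$$
For ill-posed problems the optimal worst-case order on $X_{\nu,R}$ is $\delta^{2\nu/(2\nu+1)}$. Landweber iteration with the discrepancy principle attains it for every $\nu$ [5]. Tikhonov regularization *saturates*: by results of Groetsch [6], its order is at best $\delta^{1/2}$ with the discrepancy principle and at best $\delta^{2/3}$ with any parameter choice.

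Although (2) consists of Landweber-type steps and has no penalty term, we prove that it meets both of Tikhonov's barriers. For the lower bounds we use the following form of ill-posedness.

**(A)** The operators $M_i$ commute, and there are $\gamma\in(0,1)$ and $\bar\sigma\in(0,1]$ such that
$$E_\sigma:=\prod_{i=1}^N\mathbf 1_{[\gamma^2\sigma^2,\sigma^2]}(M_i)\ne0\qquad\text{for all }0<\sigma\le\bar\sigma .$$

For $N=1$, this covers compact operators of infinite rank whose successive singular values have bounded ratios. Section 4 verifies it for systems of blurs. Let $V_\sigma$ be the range of the orthogonal projection $E_\sigma$. Then $V_{\sigma'}\perp V_\sigma$ for $\sigma'<\gamma\sigma$, and for all $h\in H$ and all $i$,
$$\gamma\sigma\|E_\sigma h\|\le\|B_ih\|,\qquad \|B_iE_\sigma h\|\le\sigma\|h\|.\tag{3}$$

Theorem 2.8 shows that (2), equipped with a discrepancy rule, regularizes every system of the above form. Theorem 2.9 gives its exact order on every source set under (A). Theorem 2.10 treats individual solutions and arbitrary stopping rules, under (A) and a safeguard on the inertia. We know of no earlier saturation result for CQ or shrinking projection methods.

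Several ideas are borrowed. Skipping equations with small residual comes from the loping Kaczmarz method [7]. The upper bounds use the standard argument for the discrepancy principle [5], and placing the noise along small singular values follows [6]. The new difficulty is that the iterates depend nonlinearly on the data and have no explicit regularization parameter. We show that the sum of the accumulated Lagrange multipliers serves as one, much as the derivative at zero of the residual polynomial does for conjugate gradients [5, Chapter 7].

## 2. Main Results

We take $x_0=x_1$, because [11] builds $Q_n$ from $x_0$ but projects $x_1$. After a translation both points are $0$. For another starting point, read $x^\dagger$ as the solution nearest to $x_1$ and impose the source conditions on $x^\dagger-x_1$.

**Algorithm 2.1.**

**Initialization:** Choose $\rho,\mu\in(0,1)$ and a threshold $\varepsilon\ge0$. Set $x_0=x_1=0$ and $n=1$.

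**Step 1.** Choose $\theta_n\in[0,1]$ and put $s_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** For each $i$ put $y_n^i=s_n-\lambda_n^iA_is_n$, where $\lambda_n^i$ is the largest of $1,\rho,\rho^2,\dots$ such that
$$\lambda_n^i\|A_is_n-A_iy_n^i\|\le\mu\|s_n-y_n^i\|.$$

**Step 3.** Put $z_n^i=s_n-\lambda_n^iA_iy_n^i$, $\;p_n^i=b_i^\delta-B_iy_n^i$ and $I_n=\{i:\|p_n^i\|>\varepsilon\}$.

**Step 4.** If $I_n=\emptyset$ and $s_n=x_n$, stop and return $x_n$. If $I_n=\emptyset$ and $s_n\neq x_n$, put $x_{n+1}=x_n$ and go to Step 6. Otherwise choose $i_n\in I_n$ maximizing $\|z_n^i-s_n\|$, and write $\lambda_n,y_n,z_n,p_n$ for the quantities with index $i_n$.

**Step 5.** Put $x_{n+1}=P_{C_n\cap Q_n\cap D_n}0$, where
$$C_n=\{v:\|z_n-v\|\le\|s_n-v\|\},\qquad Q_n=\{v:\langle v-x_n,x_n\rangle\ge0\},$$
and $D_n$ is $H$ or the intersection of any of the earlier sets $C_k$.

**Step 6.** Increase $n$ by one and return to Step 1.

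For $\varepsilon=0$ and $D_n=H$ this is Algorithm 3.1 of [11]. Keeping every $C_k$ gives its shrinking projection version. We call $n$ a *cutting step* if $I_n\ne\emptyset$. The *discrepancy rule* is the choice $\varepsilon=\tau\delta$ with a fixed $\tau>1$.

The parameters $\theta_n$, the sets $D_n$ and the tie-breaking may be chosen by any rule, which may depend on the data. Constants may depend on the operators and on $\rho,\mu,\tau,\gamma,\bar\sigma$, but not on this rule.

**Lemma 2.2.** *Let $\lambda_*=\rho\mu/L^2$. For all $n$ and $i$ we have $\lambda_*\le\lambda_n^i\le1$ and*
$$(1-\mu)\|b_i^\delta-B_is_n\|\le\|p_n^i\|,\qquad (1-\mu)\lambda_*\|A_is_n\|\le\|z_n^i-s_n\|\le L\|p_n^i\|.\tag{4}$$
*At a cutting step there is $\kappa_n\ge\|p_n\|^2$ such that, for all $v\in H$,*
$$\|s_n-v\|^2-\|z_n-v\|^2=2\lambda_n\ell_n(v),\qquad \ell_n(v):=\kappa_n-\langle b_{i_n}^\delta-B_{i_n}v,p_n\rangle.\tag{5}$$

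*Proof.* We drop the indices and put $r=b^\delta-Bs$ and $h=y-s=\lambda B^*r$. The linesearch test is $\lambda\|B^*Bh\|\le\mu\|h\|$. It holds whenever $\lambda\le\mu/L^2$, so $\lambda\ge\lambda_*$. Moreover,
$$\|Bh\|^2\le\frac\mu\lambda\|h\|^2=\mu\langle r,Bh\rangle\le\mu\|r\|\|Bh\|.$$
Hence $\|p\|=\|r-Bh\|\ge(1-\mu)\|r\|$. The rest of (4) follows from $\|z-y\|\le\mu\|s-y\|$ and $z-s=\lambda B^*p$. Finally,
$$\|s-v\|^2-\|z-v\|^2=\|s-y\|^2-\|z-y\|^2+2\lambda\langle p,Bv-By\rangle .$$
This is (5) with $\kappa=\|p\|^2+(\|s-y\|^2-\|z-y\|^2)/(2\lambda)\ge\|p\|^2$. □

Thus $C_n=\{\ell_n\ge0\}$, and the gradient of $\ell_n$ is $G_n:=B_{i_n}^*p_n$. We also write $q_n(v)=\langle v-x_n,x_n\rangle$ and $d_n=\|x_{n+1}-x_n\|$.

**Lemma 2.3.** *The following hold for all iterates that are generated.*

*(i) There are numbers $\omega_{nk}\ge0$, indexed by the cutting steps $k<n$, such that*
$$q_n=\sum_k\omega_{nk}\ell_k,\qquad x_n=\sum_k\omega_{nk}G_k.\tag{6}$$
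*Moreover, $\omega_{nk}>0$ only if $\ell_k(x_m)=0$ for some $m\le n$.*

*(ii) $\|x_{n+1}\|^2\ge\|x_n\|^2+d_n^2$. At a cutting step, $\|z_n-s_n\|\le2(d_n+d_{n-1})$.*

*(iii) If $\|B_iv-b_i^\delta\|\le\varepsilon$ for all $i$, then $v$ lies in every $C_n$ and $Q_n$, so Step 5 is well defined. Also $\|x_n\|,\|v-x_n\|\le\|v\|$ and $\|s_n\|,\|v-s_n\|\le2\|v\|$.*

*Proof.* (i) We have $q_1=0$, and a step without a cut changes nothing. At a cutting step, the Karush–Kuhn–Tucker conditions for finitely many affine constraints give
$$x_{n+1}=\beta_0x_n+\sum_{k\le n}\beta_kG_k,\qquad \beta_0q_n(x_{n+1})=\beta_k\ell_k(x_{n+1})=0,$$
with nonnegative multipliers. The affine functions $q_{n+1}$ and $\beta_0q_n+\sum_k\beta_k\ell_k$ have the same gradient and both vanish at $x_{n+1}$, so they coincide. Put $\omega_{n+1,k}=\beta_0\omega_{nk}+\beta_k$, with $\omega_{nn}=0$, and use induction.

(ii) The first inequality follows from $x_{n+1}\in Q_n$. Since $x_{n+1}\in C_n$, we have $\|z_n-s_n\|\le2\|x_{n+1}-s_n\|\le2(d_n+d_{n-1})$.

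(iii) At every cutting step, $\ell_k(v)\ge\|p_k\|(\|p_k\|-\varepsilon)\ge0$. By (6), $q_n(v)\ge0$, that is, $\|v-x_n\|^2+\|x_n\|^2\le\|v\|^2$. The bounds involving $s_n$ follow from $d_{n-1}\le\|x_n\|$. □

We denote the total weight in (6) by $\Omega_n=\sum_k\omega_{nk}$.

**Lemma 2.4.** *Under (1) and the discrepancy rule, the algorithm stops at an index*
$$n_*\le2+\frac{128\|x^\dagger\|^4}{(\lambda_*\tau(\tau-1)\delta^2)^2},$$
*and $\|b_i^\delta-B_ix_{n_*}\|\le\tau\delta/(1-\mu)$ for all $i$.*

*Proof.* Lemma 2.3(iii) applies to $v=x^\dagger$. Put $c=\lambda_*\tau(\tau-1)\delta^2$. At a cutting step, $\ell_n(x^\dagger)\ge\|p_n\|(\|p_n\|-\delta)$, so (5) gives
$$2c\le\|s_n-x^\dagger\|^2-\|z_n-x^\dagger\|^2\le2\|z_n-s_n\|\|x^\dagger-s_n\|\le8\|x^\dagger\|(d_n+d_{n-1}).$$
Since $\sum_n(d_n+d_{n-1})^2\le4\|x^\dagger\|^2$, there are at most $64\|x^\dagger\|^4/c^2$ cutting steps. After a step without a cut we have $s_{n+1}=x_{n+1}$, so the next step cuts or stops. The residual bound follows from (4). □

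All our lower bounds use data of the form
$$b_i^\delta=B_i\tilde x,\qquad i=1,\dots,N,\tag{7}$$
for a suitable $\tilde x$. Then Lemma 2.3(iii) applies to $v=\tilde x$ for every $\varepsilon\ge0$. With $h_k=\tilde x-y_k$ we have
$$h_k=(I-\lambda_kM_{i_k})(\tilde x-s_k),\qquad p_k=B_{i_k}h_k,\qquad G_k=M_{i_k}h_k .\tag{8}$$
The gap $g_n=\|\tilde x\|^2-\|x_n\|^2$ is nonincreasing. Since $\ell_k(\tilde x)=\kappa_k$, (6) yields
$$g_n=\|\tilde x-x_n\|^2+2q_n(\tilde x)\ge\|\tilde x-x_n\|^2+2\sum_k\omega_{nk}\|p_k\|^2.\tag{9}$$
The next lemma contains the mechanism of saturation: a small gap forces a large weight $\Omega_n$, and a large weight amplifies the noise.

**Lemma 2.5.** *Assume (A) and (7). Let $0<\sigma\le\bar\sigma$ and $u=E_\sigma\tilde x$, and suppose that*
$$\sigma^2(1+\Omega_m)\le\gamma^2/9\qquad\text{for all }m\le n.\tag{10}$$
*Then $\|E_\sigma y_k\|\le\gamma^2\|u\|/2$ at all cutting steps $k\le n$, and*
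$$g_n\|E_\sigma x_n\|\ge(\gamma/L)^2\sigma^2\|x_n\|^2\|u\|.\tag{11}$$

*Proof.* Let $\Omega=\max_{m\le n}\Omega_m$, and suppose that the first assertion holds at all cutting steps $j<k$. Then $\|E_\sigma G_j\|\le\frac32\sigma^2\|u\|$ by (8). Hence $\|E_\sigma x_m\|\le\frac32\sigma^2\Omega\|u\|$ for $m\le k$, and $\|E_\sigma s_k\|\le\frac92\sigma^2\Omega\|u\|$. Since $y_k=(I-\lambda_kM_{i_k})s_k+\lambda_kM_{i_k}\tilde x$, we obtain
$$\|E_\sigma y_k\|\le\|E_\sigma s_k\|+\sigma^2\|u\|\le\tfrac92\sigma^2(1+\Omega)\|u\|\le\tfrac12\gamma^2\|u\|.$$
This proves the first assertion by induction. It follows that
$$\langle G_k,u\rangle=\langle M_{i_k}u,u\rangle-\langle M_{i_k}E_\sigma y_k,u\rangle\ge\tfrac12\gamma^2\sigma^2\|u\|^2,$$
so $\|E_\sigma x_n\|\ge\frac12\gamma^2\sigma^2\Omega_n\|u\|$ by (6). On the other hand, the Cauchy–Schwarz inequality and (9) give
$$\|x_n\|^2\le L^2\Big(\sum_k\omega_{nk}\|p_k\|\Big)^2\le\tfrac12L^2\Omega_ng_n .$$
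These two estimates imply (11). □

**Lemma 2.6.** *Assume (A) and use the discrepancy rule. Let $0\ne x^\dagger\in X_{1,R}$, $a\in(0,1]$, $\sigma=\sqrt{a\delta}\le\bar\sigma$ and $\tilde x=x^\dagger+\sigma e$, where $e\in V_\sigma$ is a unit vector. Then the data (7) satisfy (1). If (10) holds for $n=n_*$ and $\delta\le\delta_0$, then*
$$\|x_{n_*}-x^\dagger\|\ge c\sqrt\delta .$$
*Here $c,\delta_0>0$ depend on $a$ and $R$, and on $x^\dagger$ only through its norm.*

*Proof.* By (3), $\|B_i(\sigma e)\|\le\sigma^2\le\delta$. Put $h=\tilde x-x_{n_*}$. Lemma 2.4 and (3) give
$$g_{n_*}\le2\langle h,\tilde x\rangle\le2R\|Mh\|+2\sigma\|E_\sigma h\|\le2\Big(NLR+\frac1\gamma\Big)\frac{\tau\delta}{1-\mu}.$$
Also $\|E_\sigma x^\dagger\|\le NR\sigma^2$. For small $\delta$ we therefore have $\|E_\sigma\tilde x\|\ge\sigma/2$ and $\|x_{n_*}\|^2=\|\tilde x\|^2-g_{n_*}\ge\|x^\dagger\|^2/2$. Now (11) gives $\|E_\sigma x_{n_*}\|\ge c'\sigma^3/\delta=c'a\sigma$ with $c'>0$. Hence $\|x_{n_*}-x^\dagger\|\ge c'a\sigma-NR\sigma^2$. □

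It remains to bound $\Omega_n$ from above. For a general smooth solution we use the following safeguard.

**(S)** There is a constant $\Theta\ge0$, independent of the data, such that $\|s_n\|\le\|x_n\|+\Theta\|p_n\|$ at every cutting step.

This holds if $\theta_n=0$, and more generally if $\theta_n\|x_n-x_{n-1}\|\le\Theta\|p_n\|$. For any prescribed $\Theta$, it can be enforced by repeating an offending iteration with $\theta_n=0$.

**Lemma 2.7.** *Assume (S) and (7), where $\tilde x=Mw+\zeta$ and*
$$\|\zeta\|\le1,\qquad|\langle h,\zeta\rangle|\le(2/\gamma)\|B_ih\|\quad\text{for all }h\in H\text{ and all }i.\tag{12}$$
*Then $\Omega_n\max\{g_n,\varepsilon\}\le\Lambda$ for all $n$, where $\Lambda$ depends on $\|w\|$ and $\Theta$ but not on $\zeta$ or $\varepsilon$.*

*Proof.* At a cutting step $k$ we have $\|z_k^i-s_k\|\le L\|p_k\|$ for every $i$. For $i\in I_k$ this follows from (4) and the choice of $i_k$. For $i\notin I_k$ it follows from (4) and $\|p_k^i\|\le\varepsilon<\|p_k\|$. Using (4) again, we get
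$$\|M(\tilde x-s_k)\|\le\frac{NL\|p_k\|}{(1-\mu)\lambda_*},\qquad\|B_{i_k}(\tilde x-s_k)\|\le\frac{\|p_k\|}{1-\mu}.$$
By (S) and Lemma 2.3(iii), $\|s_k\|^2-\|x_k\|^2\le3\Theta\|\tilde x\|\|p_k\|$. Together with (12), this gives a constant $K\ge1$ such that
$$g_k\le2\langle\tilde x-s_k,Mw+\zeta\rangle+\|s_k\|^2-\|x_k\|^2\le K\|p_k\|.$$
Put $t=\max\{g_n,\varepsilon\}$. Then $\|p_k\|\ge t/K$ at all cutting steps $k<n$, and (9) yields $2\Omega_nt^2/K^2\le g_n\le t$. Take $\Lambda=K^2/2$. □

For the discrepancy rule, let $\mathcal E(x^\dagger,\delta)$ be the supremum of $\|x_{n_*}-x^\dagger\|$ over all data satisfying (1). Put $c_*=\sqrt N\,(1+\tau/(1-\mu))$. The first theorem needs neither (A) nor (S).

**Theorem 2.8.** *Algorithm 2.1 with the discrepancy rule satisfies $\mathcal E(x^\dagger,\delta)\to0$ as $\delta\to0$. Moreover:*

*(i) if $x^\dagger\in X_{\nu,R}$ with $0<\nu\le\frac12$, then $\mathcal E(x^\dagger,\delta)\le R^{1/(2\nu+1)}(c_*\delta)^{2\nu/(2\nu+1)}$;*

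*(ii) if $M\ge\sigma_{\min}^2I$ with $\sigma_{\min}>0$, then $\mathcal E(x^\dagger,\delta)\le c_*\delta/\sigma_{\min}$.*

*Proof.* Put $h=x^\dagger-x_{n_*}$. Lemma 2.4 and (1) give $\|M^{1/2}h\|\le c_*\delta$, which proves (ii). Since $x^\dagger\in Q_{n_*}$, we have $\|h\|^2\le\langle h,x^\dagger\rangle$. In case (i), the interpolation inequality gives
$$\|h\|^2\le R\|M^\nu h\|\le R\|M^{1/2}h\|^{2\nu}\|h\|^{1-2\nu},$$
and the bound follows. In general, for every $w\in H$,
$$\|h\|^2\le\|x^\dagger\|\,\|x^\dagger-M^{1/2}w\|+c_*\delta\|w\|.$$
The range of $M^{1/2}$ is dense in $(\ker M)^\perp$, which contains $x^\dagger$. This proves convergence. □

Our main theorem shows that more smoothness does not help. It does not require (S).

**Theorem 2.9.** *Assume (A), and let $\nu,R>0$. There are $c,C,\delta_0>0$ such that, for every rule for choosing $\theta_n\in[0,1]$ and $D_n$, and every $0<\delta\le\delta_0$,*
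$$c\,\delta^{\min\{\frac{2\nu}{2\nu+1},\frac12\}}\le\sup_{x^\dagger\in X_{\nu,R}}\mathcal E(x^\dagger,\delta)\le C\,\delta^{\min\{\frac{2\nu}{2\nu+1},\frac12\}}.$$

*Proof.* The upper bound follows from Theorem 2.8, because $X_{\nu,R}\subset X_{1/2,R\|M\|^{\nu-1/2}}$ for $\nu>\frac12$.

For the lower bound with $\nu\le\frac12$, define $\sigma$ by $R\sigma^{2\nu+1}=\delta$ and take $x^\dagger\in V_\sigma$ of norm $R(\gamma\sigma)^{2\nu}$. Then $x^\dagger\in X_{\nu,R}$ and the zero data satisfy (1). The algorithm returns $0$, so the error is $\|x^\dagger\|$, as required.

Now let $\nu>\frac12$. We take $x^\dagger$ close to a common eigenvector and bound the weights directly.

*Construction.* Put
$$t_*=\gamma^2\bar\sigma^2,\qquad\alpha=Rt_*^\nu,\qquad\Lambda=\frac{8\alpha}{t_*},\qquad K=\frac{(1+2\alpha)^2}{4\alpha t_*}.$$
Fix $a>0$ with $a(1+\Lambda)\le\gamma^2/9$ and $aK\le\sqrt{t_*}$, and put $\sigma=\sqrt{a\delta}$. Let $\delta$ be so small that
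$$\delta\le a/4,\qquad\sigma<\gamma\bar\sigma,\qquad\sigma\le\min\{\alpha,t_*/4\}.$$
In particular, $\delta\le\sigma/2$ and $\frac32\sigma^2\le\delta/6$. Let $\bar n$ be the bound of Lemma 2.4 for $\|x^\dagger\|=\alpha$, and choose $\beta>0$ with
$$6\alpha\beta\,\bar n(1+3\Lambda/\delta)^{\bar n}\le\delta^2.\tag{13}$$

Partition $[t_*,\bar\sigma^2]^N$ into finitely many boxes of side at most $\beta$. By (A), one of them has a nonzero joint spectral subspace $W\subset V_{\bar\sigma}$. Thus there are $t_i\in[t_*,1]$ such that
$$\|M_ih-t_ih\|\le\beta\|h\|\qquad(h\in W).\tag{14}$$
Take unit vectors $f\in W$ and $e\in V_\sigma$, and use the data (7) with
$$x^\dagger=\alpha f,\qquad\tilde x=\alpha f+\sigma e.$$
Since $M\ge t_*I$ on $W$, we have $x^\dagger\in X_{\nu,R}\cap X_{1,\alpha/t_*}$. By (6) and (8), all $x_k,s_k,y_k$ lie in the orthogonal sum $W\oplus V_\sigma$, on which $0\le M_i\le I$. Hence $\|h_k\|\le\|\tilde x-s_k\|\le2\|\tilde x\|\le3\alpha$.

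We claim that
$$\Omega_m\le\Lambda/\delta\qquad\text{for all }m\le n_*.\tag{15}$$
By the choice of $a$, this implies (10), and Lemma 2.6 then completes the proof. We have $\Omega_1=0$. Suppose that the bound holds for all $m\le n$, where $n<n_*$. Lemma 2.5 gives $\|E_\sigma h_k\|\le\frac32\sigma$ at the cutting steps $k\le n$.

*Components in $W\cap f^\perp$.* Let $\Pi$ be the orthogonal projection onto $W\cap f^\perp$. By (8) and (14),
$$\|\Pi h_k\|\le\|\Pi s_k\|+3\alpha\beta,\qquad\|\Pi G_k\|\le\|\Pi h_k\|+3\alpha\beta .$$
Let $\pi_m$ be the maximum of $\|\Pi h_k\|+3\alpha\beta$ over the cutting steps $k\le m$, or $0$ if there are none. For $m\le n$, (6) gives $\|\Pi s_m\|\le3(\Lambda/\delta)\pi_{m-1}$. Hence $\pi_m\le(1+3\Lambda/\delta)\pi_{m-1}+6\alpha\beta$, and (13) yields $\pi_n\le\delta^2$.

*The normals are nearly parallel to $f$.* For a cutting step $k\le n$ put $c_k=\langle h_k,f\rangle$, so that $h_k=c_kf+\Pi h_k+E_\sigma h_k$. By (3),
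$$\sqrt{t_*}\,|c_k|\le\|p_k\|\le|c_k|+\delta^2+\tfrac32\sigma^2\le|c_k|+\delta/2 .$$
Since $\|p_k\|>\delta$, we get $|c_k|\ge\delta/2$. Furthermore,
$$G_k=t_{i_k}c_kf+G_k',\qquad\|G_k'\|\le\pi_n+\tfrac32\sigma^3\le\sigma\delta\le2\sigma|c_k|.\tag{16}$$

*Half-spaces with $c_k<0$ have weight zero.* Let $c_k<0$, let $x_m$ be any iterate, and put $v=\tilde x-x_m$. From $q_m(\tilde x)\ge0$ we get $\alpha\langle v,f\rangle\ge\|v\|^2-\sigma\|v\|$. By (16),
$$\langle v,G_k\rangle\le\frac{|c_k|}{\alpha}\Big((1+2\alpha)\sigma\|v\|-t_*\|v\|^2\Big)\le K\sigma^2|c_k|\le\delta\sqrt{t_*}\,|c_k|<\|p_k\|^2 .$$
Thus $\ell_k(x_m)=\kappa_k-\langle v,G_k\rangle>0$ for every $m$, and Lemma 2.3(i) gives $\omega_{n+1,k}=0$.

For the remaining cutting steps, $c_k\ge\delta/2$, so (16) gives $\langle G_k,f\rangle\ge t_*\delta/2-\sigma\delta\ge t_*\delta/4$. Therefore
$$2\alpha\ge\|\tilde x\|\ge\langle x_{n+1},f\rangle\ge\Omega_{n+1}t_*\delta/4 .$$
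This is (15) for $m=n+1$. □

With the safeguard, saturation occurs at every nonzero smooth solution, and a different stopping rule cannot remove it.

**Theorem 2.10.** *Assume (A) and (S), and let $x^\dagger=Mw\neq0$. There are $c,C,\delta_0>0$, depending on $w$ and $\Theta$, such that the following hold for $0<\delta\le\delta_0$.*

*(i) With the discrepancy rule, $c\sqrt\delta\le\mathcal E(x^\dagger,\delta)\le C\sqrt\delta$.*

*(ii) There are data satisfying (1) for which, for every threshold $\varepsilon\ge0$, all iterates satisfy*
$$\|x_n-x^\dagger\|\ge c\,\delta^{2/3}.$$

*In particular, no stopping rule, even one that knows $x^\dagger$, is order optimal on $X_{\nu,R}$ for $\nu>1$.*

*Proof.* Let $\Lambda$ be given by Lemma 2.7, and put
$$a=\min\Big\{\frac{\gamma^2}{9(1+\Lambda)},\frac1{3\|x^\dagger\|}\Big\}.$$
Throughout, $\delta$ is sufficiently small, independently of $n$ and $\varepsilon$.

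(i) The upper bound follows from Theorem 2.8. For the lower bound take $\sigma=\sqrt{a\delta}$ and $\zeta=\sigma e$, with a unit vector $e\in V_\sigma$. Then (12) holds by (3), so $\Omega_m\le\Lambda/\delta$ for all $m$. This gives (10), and Lemma 2.6 applies.

(ii) We spread the noise over many scales, so that one of them is amplified whenever the iterate is close to $x^\dagger$. Put
$$\eta=(\delta/2)^{2/3},\qquad\sigma_j=(\gamma/2)^j\sqrt\eta\quad(0\le j\le J),$$
where $J$ is the largest index with $\sigma_J\ge\eta$. Then $\sigma_J<2\eta/\gamma$, and $J$ has order $\log(1/\eta)$. Choose unit vectors $e_j\in V_{\sigma_j}$, which are mutually orthogonal, and use (7) with
$$\zeta=\eta\sum_{j=0}^Je_j,\qquad\tilde x=x^\dagger+\zeta .$$
We have $\|\zeta\|^2=(J+1)\eta^2$, $\sum_j\sigma_j\le2\sqrt\eta$ and $\sum_j\sigma_j^{-1}\le2/\eta$. By (3), $\|B_i\zeta\|\le2\eta^{3/2}=\delta$ and (12) holds.

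It suffices to consider an iterate with $\|x_n-x^\dagger\|\le\eta$. By (9),
$$g_n\ge(\sqrt{J+1}-1)^2\eta^2 .$$
On the other hand, $\|M\zeta\|\le NL\delta=o(\eta)$, so
$$g_n\le2\langle M\zeta,w\rangle+\|\zeta\|^2+2\eta\|x^\dagger\|\le3\eta\|x^\dagger\|\le1 .$$
Since $J\to\infty$, these bounds give $\sigma_J^2\le ag_n\le\sigma_0^2$. Hence some $\sigma=\sigma_j$ satisfies
$$\tfrac14\gamma^2ag_n\le\sigma^2\le ag_n .$$
For $m\le n$, Lemma 2.7 gives $\Omega_m\le\Lambda/g_m\le\Lambda/g_n$, so (10) holds for this $\sigma$. Moreover, uniformly in $j$,
$$\|E_\sigma x^\dagger\|\le N\eta\,\|\mathbf 1_{(0,\eta]}(M_1)w\|=o(\eta).$$
Thus $\|E_\sigma\tilde x\|\ge\eta/2$. Since also $\|x_n\|^2\ge\|x^\dagger\|^2/2$, (11) yields
$$\|x_n-x^\dagger\|\ge\|E_\sigma x_n\|-\|E_\sigma x^\dagger\|\ge\frac{\gamma^4a\|x^\dagger\|^2}{16L^2}\,\eta-o(\eta).\qquad\square$$

**Remark 2.11.** The saturation is caused by Step 5. To see this, let $N=1$, $\|B_1\|^2\le\mu$ and $\theta_n=0$, and replace Step 5 by $x_{n+1}=z_n$. Then $\lambda_n=1$, and the usual Landweber analysis [5] applies with $\varphi(t)=1-t+t^2$. Indeed, $0\le\varphi(t)\le e^{-(1-\mu)t}$ on $[0,\mu]$, so for $x^\dagger\in X_{\nu,R}$,
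$$\|p_{n+1}\|\le\delta+O(n^{-\nu-1/2}),\qquad\|x_{n+1}-x^\dagger\|\le\|\varphi(M)^nx^\dagger\|+\sqrt n\,\delta .$$
The discrepancy rule stops at $n=O(\delta^{-2/(2\nu+1)})$, with $\|B_1\varphi(M)^nx^\dagger\|=O(\delta)$. Interpolation then gives the error $O(\delta^{2\nu/(2\nu+1)})$ for every $\nu>0$.

## 3. Application to Signal Recovery

Let $H=\mathbb R^d$ and suppose that $M$ is invertible. By Theorem 2.8(ii), the stopped method has error $O(\delta)$. Without the threshold its behaviour can be very different. Haugazeau-type iterations are known to break down or become unbounded when there is no solution [2]. In the present setting the growth is exponential.

**Proposition 3.1.** *Let $H=\mathbb R^d$, let $M$ be invertible, and suppose that $A_1,\dots,A_N$ have no common zero. Take $\varepsilon=0$. Then either the set in Step 5 becomes empty, or there is $c>0$ such that*
$$1+\|x_{n+1}\|^2\ge(1+c)(1+\|x_{n-1}\|^2)\qquad\text{for all }n\ge1.$$

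*Proof.* The function $\max_i\|A_ix\|$ is continuous and positive. It grows at least linearly, because $\sum_iA_i$ has linear part $M$. By (4), every step is a cutting step and $\|z_n-s_n\|\ge c_1(1+\|s_n\|)$ for some $c_1>0$. Since $\|x_n\|\ge\|x_{n-1}\|$, we have $\|s_n\|\ge\|x_{n-1}\|$. Lemma 2.3(ii) now gives
$$\|x_{n+1}\|^2-\|x_{n-1}\|^2\ge d_n^2+d_{n-1}^2\ge\tfrac18c_1^2(1+\|x_{n-1}\|^2).\qquad\square$$

This applies to the three-filter experiment of [11], which uses independent Gaussian $128\times256$ matrices and Gaussian noise. Almost surely each $B_i$ is onto, so a common zero would solve all $384$ equations. Almost surely the stacked matrix has rank $256$ and the noisy data lie outside its range. Hence, in exact arithmetic, the unstopped iteration does not converge.

With the discrepancy rule, additional filters improve the error bound. Let the $B_i$ be independent standard Gaussian $m\times d$ matrices, and let $0<t<\sqrt{Nm}-\sqrt d$. With probability at least $1-e^{-t^2/2}$, the smallest singular value of the stacked matrix is at least $\sqrt{Nm}-\sqrt d-t$ [4, Theorem II.13]. On this event, Theorem 2.8(ii) gives
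$$\|x_{n_*}-x^\dagger\|\le\Big(1+\frac{\tau}{1-\mu}\Big)\frac{\delta}{\sqrt m-(\sqrt d+t)/\sqrt N}.$$

## 4. Application to Image Recovery Problem

Let $H=Y_i=\ell^2(\mathbb Z^2)$, and let $B_i$ be convolution with a real, centrally symmetric, finitely supported kernel. Its transfer function $\chi_i$ is a real, even trigonometric polynomial. The role of common zeros in multichannel deconvolution is classical; see [8]. For the CQ method they have the following effect.

**Corollary 4.1.** *(i) If $\chi_1,\dots,\chi_N$ have no common real zero, then $\mathcal E(x^\dagger,\delta)=O(\delta)$ uniformly in $x^\dagger$.*

*(ii) If they have a common real zero at which none of their gradients vanishes, then (A) holds. Consequently, with the discrepancy rule, the worst-case error on $X_{\nu,R}$ has exact order $\delta^{1/2}$ for every $\nu\ge\frac12$. Under (S), Theorem 2.10 also applies.*

*Proof.* Under the Fourier transform, $M_i$ is multiplication by $\chi_i^2$. In case (i), $\sum_i\chi_i^2$ has a positive minimum, and Theorem 2.8(ii) applies.

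In case (ii), let $\xi_0$ be the common zero. Choose $v\in\mathbb R^2$ such that $a_i=|\nabla\chi_i(\xi_0)\cdot v|\in(0,\frac12]$ for all $i$, and put $\gamma=\frac12\min_ia_i$. For small $\sigma$,
$$|\chi_i(\xi_0+\sigma v)|=a_i\sigma+O(\sigma^2)\in(\gamma\sigma,\sigma).$$
By continuity, the symmetric set where $\gamma\sigma\le|\chi_i|\le\sigma$ for all $i$ has positive measure. Hence $E_\sigma\ne0$. □

**Example 4.2.** Take horizontal and vertical motion blurs of length three, and the average over the five-point discrete disk:
$$\chi_1=\frac{1+2\cos\xi_1}3,\qquad\chi_2=\frac{1+2\cos\xi_2}3,\qquad\chi_3=\frac{1+2\cos\xi_1+2\cos\xi_2}5 .$$
The pairs $(\chi_1,\chi_2)$, $(\chi_1,\chi_3)$ and $(\chi_2,\chi_3)$ vanish at $(\frac{2\pi}3,\frac{2\pi}3)$, $(\frac{2\pi}3,\frac\pi2)$ and $(\frac\pi2,\frac{2\pi}3)$, respectively, with nonzero gradients. With any one or two of these blurs, the stopped method therefore saturates at $\delta^{1/2}$, although the optimal exponent $2\nu/(2\nu+1)$ tends to $1$ as $\nu\to\infty$.

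With all three blurs, the identity $3\chi_1+3\chi_2-5\chi_3=1$ gives $M\ge I/43$. Hence, for every image,
$$\mathcal E(x^\dagger,\delta)\le\sqrt{129}\,\Big(1+\frac\tau{1-\mu}\Big)\delta .$$

This gives a rigorous instance of the improvement with more filters reported in [11]. It concerns the infinite lattice, and we have not located the zeros of the particular kernels used there.

## 5. Conclusions

With a discrepancy rule, the inertial parallel CQ subgradient extragradient method regularizes unconstrained linear systems. Under (A), it is order optimal exactly for $\nu\le\frac12$. Beyond that value its worst-case error stays at $\delta^{1/2}$, whatever inertial parameters in $[0,1]$ are used and however many half-spaces are kept. Under (A) and (S), no stopping rule passes the barrier $\delta^{2/3}$. Adding filters removes the saturation once the joint system becomes well posed.

Two questions remain open. We have not shown that any stopping rule attains $\delta^{2/3}$, and we do not know whether (S) can be dropped from Theorem 2.10.

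## References

[1] P.K. Anh, C.V. Chung, Parallel hybrid methods for a finite family of relatively nonexpansive mappings. Numer. Funct. Anal. Optim. (2014), 35(6), 649-664.

[2] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. (2001), 26(2), 248-264.

[3] Y. Censor, A. Gibali, S. Reich, Strong convergence of subgradient extragradient methods for the variational inequality problem in Hilbert space. Optim. Methods Softw. (2011), 26(4-5), 827-845.

[4] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, (2001), 317-366.

[5] H.W. Engl, M. Hanke, A. Neubauer, Regularization of Inverse Problems. Kluwer, Dordrecht, (1996).

[6] C.W. Groetsch, The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind. Pitman, Boston, (1984).

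[7] M. Haltmeier, A. Leitão, O. Scherzer, Kaczmarz methods for regularizing nonlinear ill-posed equations I: convergence analysis. Inverse Probl. Imaging (2007), 1(2), 289-298.

[8] G. Harikumar, Y. Bresler, Exact image deconvolution from multiple FIR blurs. IEEE Trans. Image Process. (1999), 8(6), 846-862.

[9] Y. Haugazeau, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris, (1968).

[10] D.V. Hieu, A parallel hybrid method for equilibrium problems, variational inequalities and nonexpansive mappings in Hilbert space. arXiv:1510.08010, (2015).

[11] P. Kitisak, W. Cholamjiak, D. Yambangwai, An inertial parallel CQ subgradient extragradient method for variational inequalities application to signal-image recovery. Results in Nonlinear Analysis (2021), 4(4), 217-234.

[12] K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. J. Math. Anal. Appl. (2003), 279(2), 372-379.

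[13] C.H.J. Pang, First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247, (2015).

[14] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. (2008), 341(1), 276-286.
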